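# Selling an Item at a Single Price through Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Shen study a seller who observes the quality of an item and tailors both the price and the disclosed information to the buyers' reports. We ask what tailored information achieves when every sale must take place at one price. There are $n\ge2$ buyers with i.i.d. types, a buyer's value is his type times the quality, and the seller has no use for the item.

For two quality grades and a smooth log-concave type density on a bounded interval, we derive the optimal mechanism at every price that exceeds all values for the low grade. It pays buyers to accept the low grade, using the high grade as currency. We then take any non-constant quality distribution bounded away from zero and infinity, and types with a monotone hazard rate. As $n$ grows, the fraction of the optimal revenue that is lost is asymptotically an explicit constant times the squared coefficient of variation of the second-highest type, up to a superpolynomially small term. The worst-case loss is therefore $\Theta(1/\ln^2 n)$, against $\Theta(\ln\ln n/\ln n)$ for a posted price.

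## 1 Introduction

An auction earns more than a posted price because the payment responds to the bids. Many sellers cannot let it respond: the price is regulated, advertised in advance, or required to be the same for everyone. Such a seller may still know more about the item than her customers do, and she may choose whom to offer it to.

Fan and Shen (2024a) solve this seller's problem when prices are unrestricted. In their mechanism, both the price and the experiment that discloses information about quality depend on the reports. They observe that banning this information discrimination forces a constant price. We ask the reverse question. *If price discrimination is banned, can information discrimination take its place?*

Sometimes it can do so completely. Take two buyers with types uniform on $[0,1]$, and an item whose quality is $1$ with probability $4/5$ and $0$ otherwise. Fix the price at $1/2$. If the higher report $s$ exceeds $1/2$, offer that buyer a good item with certainty and a worthless item with probability $(2s-1)^2/s$. A buyer of type $t$ who reports $s>1/2$ expects $\frac45(ts-\frac{s^2}2-\frac18)$, so truthful reporting is optimal. The seller earns $1/3$, exactly the revenue of the optimal auction. Buyers bid by accepting a greater risk of a bad purchase.

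Worthless items can be handed out or withheld at no cost in surplus. If they are scarce or absent, the seller faces a real trade-off, which is the subject of this paper.

### 1.1 Our Results

Buyers are i.i.d. unless stated otherwise, and the seller's own value is zero.

First, we solve the problem with two quality grades (Theorem 1). We assume a smooth density $f$ on a bounded interval with $f^{-1/2}$ convex, and a price at which nobody would knowingly buy the low grade. Unless the item can be sold with certainty, the optimum has three tiers of types, and it is explicit up to two cutoffs. In the top tier, higher types have priority for the low grade but sometimes lose the high grade to lower types.

Second, we determine the cost of a single price in large markets (Theorem 2). Let quality be bounded away from zero, with mean $\mu$ and essential supremum $\bar\alpha\in(\mu,\infty)$. Let types have a monotone hazard rate (MHR), and let $T$ be the second-highest type. The fraction of the optimal revenue that is lost is
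$$\left(\frac{\bar\alpha}{\bar\alpha-\mu}+o(1)\right)\frac{\operatorname{Var}T}{(\mathbf E T)^2}\pm n^{-\omega(1)}.$$
With $K=\bar\alpha/(\bar\alpha-\mu)$, the losses compare as follows.

| Types | Best posted price | Best single-price mechanism |
|---|---|---|
| Worst MHR distribution | $\Theta(\ln\ln n/\ln n)$ | $\sim K(\pi^2/6-1)/\ln^2n$ |
| Uniform on $[0,1]$ | $\sim(\ln n)/n$ | $\sim 2K/n^2$ |

When quality is constant, no single-price mechanism beats a posted price. Thus any fixed amount of private information about quality, however small, changes the order of the loss.

Third, we settle two boundary questions. Theorem 3 says when a two-grade item can be sold with certainty to non-identical, possibly irregular buyers, at a price between their values for the two grades. Proposition 1 says when a single price loses nothing, for bounded, strictly regular types.

### 1.2 Related work

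The model is that of Fan and Shen (2024a). Fan and Shen (2024b) combine a fixed price with signaling, but their buyers have no private information to elicit. Castiglioni et al. (2022) study signaling with sequential posted prices that may depend on the signal. For one privately informed receiver with linear payoffs, Kolotilin et al. (2017) show that eliciting his type is no better than running one experiment. Here elicitation helps because receivers compete for one item.

The tight MHR bound for a posted price is due to Giannakopoulos et al. (2021). Blumrosen and Holenstein (2008) give the rates for uniform types, where even personalized sequential prices lose $\Theta(1/n)$. Our mechanisms keep the single price of a posted-price sale, but they collect reports and use the seller's information.

Eső and Futó (1999) make an auction's revenue constant by using side payments. We have no side payments, and their substitute, quality, can be moved between buyers only by misallocating the item. After a change of variables, our two-grade constraints resemble those of budget-constrained procurement (Belloni et al., 2018), although our seller gains from spending her budget. Kang and Zheng (2019) use the proceeds from a good to compensate the taker of a bad, and Ortoleva et al. (2021) screen without money through lotteries over qualities. Both maximize welfare.

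Our tools are the theorem of Border (1991) and Lagrangian virtual values in the tradition of Myerson (1981) and Cai et al. (2016).

## 2 Preliminaries

A seller has one item and faces $n\ge2$ buyers. Their private types are drawn independently from a distribution $F$ with finite mean. Its support is an interval with endpoints $0\le\underline t<\bar t\le\infty$, and its density $f$ is positive and continuous in the interior.

The seller privately observes a quality $\alpha\ge0$, written $\alpha(q)$ by Fan and Shen. It is bounded, independent of the types, and has mean $\mu>0$. A buyer of type $t$ values the item at $\alpha t$. The seller values it at zero and can commit to a mechanism.

We describe a type by its *quantile* $u=1-F(t)\in(0,1]$ and write $t(u)$ for the inverse, so small quantiles are high types. Let $u_{(1)}<u_{(2)}$ be the two smallest quantiles, and put
$$T=t(u_{(2)}),\qquad Q(u)=(1-u)^{n-1}.$$
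Thus $Q(u)$ is the probability that a buyer with quantile $u$ has the highest type.

The virtual value is $\phi(t)=t-(1-F(t))/f(t)$, so $\phi(t(u))=(ut(u))'$. The distribution is *regular* if $\phi$ is non-decreasing. It is *MHR* if $(1-F)/f$ is non-increasing in $t$, or equivalently if $u|t'(u)|$ is non-decreasing in $u$.

For regular $F$, the optimal revenue with unrestricted prices is (Myerson, 1981; Fan and Shen, 2024a)
$$\mathrm{OPT}=\mu\,\mathbf E\max\{0,\phi(t(u_{(1)}))\}.$$
The best posted price earns
$$\mathrm{PP}=\mu\max_p\,p\,(1-F(p)^n).$$
Releasing a public signal before posting a price does not improve on $\mathrm{PP}$, because the resulting revenue is linear in the posterior mean of $\alpha$.

## 3 Mechanism Space

**Definition 1 (Single-price mechanism).** The seller commits to a price $P>0$ and to functions $\pi_i(u_1,\dots,u_n,\alpha)\ge0$ with $\sum_i\pi_i\le1$. The buyers report privately, and buyer $i$ is asked to buy with probability $\pi_i$. He learns only that he has been asked. He then either pays $P$ for the item or declines. There are no other transfers.

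These are the one-round mechanisms of Fan and Shen with all payment functions equal to $P$. Longer protocols add nothing if the only transfer is $P$ from the purchaser. The seller can simulate an equilibrium on the reports and ask the buyer who would have purchased.

## 4 Problem Formulation

Let $X_i(u)=\mathbf E[\pi_i\mid u_i=u]$ and $R_i(u)=\mathbf E[\alpha\pi_i\mid u_i=u]$. A mechanism is *feasible* if, for all $i,u,u'$,
$$U_i(u):=t(u)R_i(u)-PX_i(u)\ \ge\ \max\{0,\ t(u)R_i(u')-PX_i(u')\}.\tag{1}$$
This condition covers participation, truthfulness and willingness to buy when asked. The revenue is $\mathrm{Rev}=P\cdot\Pr[\text{sale}]$. We write $\mathrm{SP}$ for its supremum over all prices and feasible mechanisms.

The next lemma supplies our upper bounds.

**Lemma 1 (Scores).** *Let $W$ be Lipschitz on $[0,1]$ with $W(0)=0$ and $W(1)\ge0$, and define*
$$S(u,\alpha)=\frac{d}{du}\Big[Pu+(\alpha t(u)-P)W(u)\Big].$$
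*Every feasible mechanism with price $P$ satisfies*
$$\mathrm{Rev}=\mathbf E\sum_i\pi_iS(u_i,\alpha)-W(1)\sum_iU_i(1)\ \le\ \mathbf E\sum_i\pi_iS(u_i,\alpha).$$

*Proof.* By (1) and the envelope theorem, $U_i$ is locally absolutely continuous with $U_i'=t'R_i$ almost everywhere. Hence
$$\mathbf E[\pi_iS\mid u_i=u]=PX_i+W'U_i+Wt'R_i=PX_i+(WU_i)'.$$
Integrate and sum over $i$. The finite mean makes $t(u)$ and $u|t'(u)|$ integrable and gives $ut(u)\to0$, so the boundary term at $0$ vanishes. ∎

The choice $W(u)=u$ gives the usual score $\alpha\phi(t)$. Other choices exploit the constant price. To construct mechanisms we use the following result.

**Lemma 2 (Border, 1991).** *Let $z\ge0$ be non-increasing on $(0,1]$, with $\int_0^uz\le\int_0^uQ$ for all $u$. Then some rule for allocating one item gives it to each buyer of quantile $u$ with interim probability $z(u)$.*

## 5 The Optimal Mechanism

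In this section $\alpha=H$ with probability $\theta\in(0,1)$ and $\alpha=L$ otherwise, where $0\le L<H$. Let $x(u)$ be the probability that the grade is high and a buyer who reports $u$ is asked. Define $y(u)$ likewise for the low grade. The bundle $(x,y)$ gives type $t$ the payoff
$$(Ht-P)x-(P-Lt)y.$$

Put $\bar u=\Pr[Ht>P]$, and for $u<\bar u$ define
$$\rho(u)=\frac{\max\{P-Lt(u),0\}}{Ht(u)-P}.$$
This non-decreasing function is the buyer's cost of accepting the low grade, measured in units of the high grade. For $u\le a<\bar u$, let
$$m_a(u)=\rho(a)Q(a)+\int_u^a\rho(w)|Q'(w)|\,dw.$$
This is his expected compensation in a second-price procurement auction with reserve $\rho(a)$. If $\bar u=1$, we also allow $a=1$ and omit the first term.

**Assumption 1.** The support of $F$ is compact, $f$ is positive and twice continuously differentiable on it, and $f^{-1/2}$ is convex. The price satisfies $L\bar t<P<H\bar t$.

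Convexity of $f^{-1/2}$ is a known sufficient condition for regularity (Ewerhart, 2013), and it holds whenever $f$ is log-concave. Under Assumption 1, define
$$\sigma(u)=\frac{Ht(u)-P}{P-Lt(u)}\qquad(0\le u\le1),$$
so that $\sigma=1/\rho$ below $\bar u$.

**Definition 2 (Three-tier rule).** Given $a\in[0,\bar u)$, put
$$\lambda=\rho(a)+a\rho'(a),\qquad D=a-\frac{a\rho(a)}{\lambda}\in[0,a].$$
Let $b$ maximize $u+(u-D)\sigma(u)$ on $[a,\bar u]$, and put
$$\hat y(u)=\theta\Big[\sigma(b)Q(b)+\int_u^b\sigma(w)|Q'(w)|\,dw\Big],\qquad c=\theta Q(a)-\rho(a)\hat y(a).$$
The three-tier rule with cutoff $a$ is
$$(x(u),y(u))=\begin{cases}\big(c+(1-\theta)m_a(u),\ (1-\theta)Q(u)\big)&u\le a,\\ \big(\theta Q(u),\ \hat y(u)\big)&a<u\le b,\\ (0,0)&u>b.\end{cases}$$
The cutoff $a=0$ is *balanced* if $\hat y(0)\le1-\theta$. A cutoff $a>0$ is *balanced* if
$$\int_0^a\big(x(u)-\theta Q(u)\big)\,du=0.\tag{2}$$

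**Theorem 1.** *Suppose there are two grades and Assumption 1 holds.*

1. *If $P\le H\underline t$ and $(1-\theta)\,\mathbf E\rho(u_{(2)})\le\theta$, some feasible mechanism with price $P$ sells with probability one.*
2. *Otherwise a balanced cutoff exists. The three-tier rule of any balanced cutoff is implemented by a feasible mechanism, which is optimal among all feasible mechanisms with price $P$.*

If the highest buyer is in the bottom tier, there is no sale. If he is in the middle tier, he always gets the high grade and sometimes gets the low grade. If he is in the top tier, the item is always sold. The low grade then goes to him, while the high grade is shared within the top tier as compensation. Equation (2) says that this compensation uses exactly the available supply.

If $L\bar t<\mathrm{PP}$, prices outside $(L\bar t,H\bar t)$ earn less than $\mathrm{PP}$. Theorem 1 then gives $\mathrm{SP}$ by a search over $P$ alone. This applies for every $n$ when $L=0$, and for all large $n$ when $L>0$, since $\mathrm{PP}\to\mu\bar t$.

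### 5.1 Construction of Feasible Mechanisms

The lemmas of this subsection are proved in Appendix A. The first two do not need Assumption 1.

**Lemma 3.** *Let $x,y\ge0$ be non-increasing and left-continuous on $(0,1]$, and zero beyond $1$. Suppose that, as measures,*
$$(Ht(u)-P)\,dx=(P-Lt(u))\,dy.$$
*Then $(x,y)$ satisfies (1), and the lowest type gets zero utility.*

**Lemma 4.** *We have $n\int_0^am_a=\mathbf E\big[\rho(\min\{u_{(2)},a\})\mathbf 1\{u_{(1)}\le a\}\big]$. If $x=c+(1-\theta)m_a$ on $(0,a]$ for some $c\ge0$ and (2) holds, then $x(a)\ge\theta Q(a)$ and $\int_0^ux\le\theta\int_0^uQ$ for all $u\le a$.*

**Lemma 5.** *Under Assumption 1, $u\rho(u)$ is strictly convex on $[0,\bar u)$. For every $D\in[0,1)$, the function $(u-D)\sigma(u)$ is strictly concave on $[D,1]$.*

**Lemma 6.** *Under Assumption 1, part 1 of Theorem 1 holds. If its hypothesis fails, a balanced cutoff exists. Every balanced three-tier rule is implemented by a feasible mechanism with $U_i(1)=0$.*

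### 5.2 Proof of Optimality

*Proof of Theorem 1.* By Lemma 6, only optimality in part 2 remains. Apply Lemma 1 with
$$W(u)=\frac{Pu}{\lambda\,(Ht(u)-P)}\quad(u\le a),\qquad W(u)=\frac{P(u-D)}{P-Lt(u)}\quad(u\ge a).$$
The two formulas agree at $a$ because $a-D=a\rho(a)/\lambda$. The scores are as follows.

| | $u<a$ | $u>a$ |
|---|---|---|
| $S(u,H)/P$ | $1+1/\lambda$ | $1+\big((u-D)\sigma(u)\big)'$ |
| $S(u,L)/P$ | $1-\big(u\rho(u)\big)'/\lambda$ | $0$ |

Both scores are continuous at $a$. For $L$ this is the definition of $\lambda$. For $H$ it follows from
$$\sigma(a)+(a-D)\sigma'(a)=\frac1{\rho(a)}-\frac{a\rho'(a)}{\lambda\rho(a)}=\frac1\lambda.$$
By Lemma 5 both scores are non-increasing. The score of $L$ is non-negative. By the choice of $b$, the score of $H$ is non-negative on $(0,b)$ and non-positive on $(b,\bar u)$.

A buyer with $u>\bar u$ loses money on either grade, so no feasible mechanism sells to him. Maximizing the score pointwise over the remaining buyers gives
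$$\mathrm{Rev}\le n\theta\int_0^bQ(u)S(u,H)\,du+n(1-\theta)\int_0^aQ(u)S(u,L)\,du.\tag{3}$$

By Lemma 1, the three-tier rule earns $n\int_0^1[x(u)S(u,H)+y(u)S(u,L)]\,du$. Its low-grade term matches (3), because $y=(1-\theta)Q$ wherever that score is nonzero. Its high-grade term matches (3) on the middle tier by definition. It matches on the top tier by (2), because $S(\cdot,H)$ is constant there. ∎

## 6 Generalizations

### 6.1 General Quality Distributions

With more than two grades we do not have an exact solution. We can nevertheless identify the loss in large markets, including its leading constant.

**Theorem 2.** *Fix a non-constant quality distribution with essential bounds $0<\underline\alpha<\bar\alpha<\infty$, and let $K=\bar\alpha/(\bar\alpha-\mu)$. As $n\to\infty$, uniformly over MHR distributions $F$,*
$$1-\frac{\mathrm{SP}}{\mathrm{OPT}}=(K+o(1))\,\frac{\operatorname{Var}T}{(\mathbf ET)^2}\pm n^{-\omega(1)}.$$
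*In particular,*
$$\sup_{F\ \mathrm{MHR}}\Big(1-\frac{\mathrm{SP}}{\mathrm{OPT}}\Big)=(K+o(1))\,\frac{\pi^2/6-1}{\ln^2n},$$
*and for types uniform on $[0,1]$ the loss is $(2K+o(1))/n^2$.*

For the proof, rescale so that $\mu=1$ and $\mathbf ET=1$. Put
$$v=\operatorname{Var}T,\qquad\delta=(\ln n)^{-1/2},\qquad a=n^{\delta-1},\qquad s=t(a),\qquad\hat T=\max\{T,s\}.$$
We write $\mathrm{negl}$ for any term of absolute value $n^{-\omega(1)}$. All estimates are uniform in $F$. The next two lemmas are proved in Appendix B.

**Lemma 7.** *For MHR distributions the following hold.*

1. *$v\le(\pi^2/6-1+o(1))/\ln^2n$, with equality for the exponential distribution.*
2. *$s\to1$, $a|t'(a)|\to0$, $\Pr[T<s]=\mathrm{negl}$, and $\mathrm{OPT}=1+\mathrm{negl}$.*
3. *$\mathbf E|T-1|^3=o(v)+\mathrm{negl}$.*

**Lemma 8.** *Fix $k>0$ and let $P\to1$. Put $Z=\hat T/P-1$ and $d=v+(1-P)^2$. Then $\mathbf E|Z|^3=o(d)+\mathrm{negl}$, and*
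$$P\,\mathbf E\frac{Z}{1+kZ}=1-P-(k+o(1))\,d+\mathrm{negl}.$$

*Proof of Theorem 2.* We show that $\mathrm{SP}=1-(K+o(1))v+\mathrm{negl}$.

**Step 1: a mechanism.** Fix $\varepsilon\in(0,\bar\alpha-1)$. Call the item high grade if $\alpha>\bar\alpha-\varepsilon$, and low grade otherwise. Let $\theta$ be the probability of the high grade, and let $H>1>L>0$ be the conditional means. Payoffs are linear in $\alpha$, so the notation of Section 5 applies to mechanisms that use only the grade. Put $k=H/(H-1)$.

For $P$ near $1$ and large $n$ we have $Ls<P<Hs$, so $u_0:=\Pr[Lt\ge P]<a<\bar u$. Serve nobody with $u>a$. On $(0,a]$ set $x=(1-\theta)m_a$. Set $y=(1-\theta)Q$ on $(u_0,a]$, and on $(0,u_0]$ let $y$ be the average of $(1-\theta)Q$ over that interval.

Every decrement of $(x,y)$ is proportional to $(\rho(u),1)$ and occurs in $[u_0,a]$. Hence Lemma 3 applies. By Lemma 4, equation (2) is equivalent to $\Gamma(P)=0$, where
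$$\Gamma(P)=\mathbf E\Big[\big(\theta-(1-\theta)\rho(\min\{u_{(2)},a\})\big)\mathbf 1\{u_{(1)}\le a\}\Big]=\mathbf E\Big[\min\Big\{\theta,\frac{\hat T-P}{H\hat T-P}\Big\}\mathbf 1\{u_{(1)}\le a\}\Big].$$
The second equality uses $\theta H+(1-\theta)L=1$.

Near $P=1$ the integrand is bounded and continuous in $P$. Also $\hat T\to1$ in probability, and $\Pr[u_{(1)}>a]=\mathrm{negl}$. For each small $\eta>0$ we therefore have $\Gamma(1-\eta)>0>\Gamma(1+\eta)$ when $n$ is large. Choose a root $P\to1$.

At this price, Lemmas 2 and 4 implement $x/\theta$ for the high grade and $y/(1-\theta)$ for the low grade. Each grade is sold with probability $\Pr[u_{(1)}\le a]$, so the revenue is $P+\mathrm{negl}$.

To locate $P$, note that
$$\frac{\hat T-P}{H\hat T-P}=\frac1{H-1}\cdot\frac Z{1+kZ}.$$
This is less than $1$, and it exceeds $\theta$ only when $Z>1/L-1$. Removing the minimum and the indicator thus changes $\Gamma$ by $O(\mathbf E|Z|^3)+\mathrm{negl}$. Lemma 8 turns $\Gamma(P)=0$ into
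$$1-P=(k+o(1))\big(v+(1-P)^2\big)+\mathrm{negl}.$$
Since $P\to1$, we get $P=1-(k+o(1))v+\mathrm{negl}$. Finally, $k\to K$ as $\varepsilon\to0$. Letting $\varepsilon$ decrease slowly enough with $n$ gives
$$\mathrm{SP}\ge1-(K+o(1))v+\mathrm{negl}.$$

**Step 2: good prices are close to 1.** For the upper bound, it suffices to consider feasible mechanisms with $\mathrm{Rev}\ge1-Kv$. Lemma 1 with $W(u)=u$ gives
$$\mathrm{Rev}\le\mathrm{OPT}-\underline\alpha\,\phi(s)\Pr[\text{no sale and }u_{(1)}\le a].$$
Here $\phi(s)=s-a|t'(a)|\to1$. It follows that $\mathrm{Rev}\to1$ and $\Pr[\text{sale}]\to1$, and hence $P\to1$.

**Step 3: a matching score.** For $u\le a$, let
$$W(u)=\frac{u}{1+K(t(u)/P-1)}.$$
The denominator is at least $1-o(1)$. Since $u|t'(u)|\le a|t'(a)|$, the function $W$ is Lipschitz on $[0,a]$. Moreover, $w:=W'(a)\ge W(a)/a>0$. Extend $W$ along its tangent, so that $W(u)=w(u-D)$ for $u\ge a$, with some $D\in[0,a)$.

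On $(0,a]$ the score is
$$S(u,\alpha)=\frac d{du}\big[uV_\alpha(t(u))\big]=V_\alpha(t(u))-u|t'(u)|\,V_\alpha'(t(u)),$$
where, using $K=(K-1)\bar\alpha$,
$$V_\alpha(t)=P+\frac{\alpha t-P}{1+K(t/P-1)},\qquad V_\alpha'(t)=\frac{(K-1)(\bar\alpha-\alpha)}{(1+K(t/P-1))^2}.$$
Thus $V_\alpha$ is bounded, non-decreasing and concave on $t\ge s$. By MHR, $S(\cdot,\alpha)$ is non-increasing on $(0,a]$. It is continuous at $a$. Beyond $a$ it equals
$$P+w(\alpha t(u)-P)-\alpha w\,(1-D/u)\,u|t'(u)|,$$
which is also non-increasing. By Lemma 7, $S(a,\alpha)=\alpha+o(1)$ uniformly in $\alpha\in[\underline\alpha,\bar\alpha]$, so $S(a,\alpha)>0$ for large $n$. Lemma 1 now gives
$$\mathrm{Rev}\le\mathbf E\,S(\min\{u_{(1)},a\},\alpha).$$

Given $u_{(2)}$, the quantile $u_{(1)}$ is uniform on $(0,u_{(2)})$. The conditional expectation of this score is $V_\alpha(T)$ if $u_{(2)}\le a$. Otherwise, by monotonicity, it is at most the average over $(0,a)$, which is $V_\alpha(s)$. Since $V_\alpha$ is affine in $\alpha$, Lemma 8 yields
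$$\mathrm{Rev}\le\mathbf EV_1(\hat T)=P+P\,\mathbf E\frac Z{1+KZ}=1-(K+o(1))\,d+\mathrm{negl}.$$
As $d\ge v$, this matches Step 1.

The worst-case formula follows from Lemma 7(1). For uniform types, $T$ has the $\mathrm{Beta}(n-1,2)$ distribution before rescaling, so $v=2/((n-1)(n+2))$. ∎

### 6.2 Non-identical and Irregular Buyers

The link with procurement does not depend on symmetry or regularity. Return to two grades. Let the types be independent, with positive continuous densities on compact intervals $[\underline t_i,\bar t_i]$. Suppose that $L\bar t_i\le P<H\underline t_i$ for every $i$, and give buyer $i$ the cost
$$c_i=\frac{P-Lt_i}{Ht_i-P}\ge0.$$

Let $C^*$ be the least expected payment of a Bayesian truthful, interim individually rational auction that always buys one unit from suppliers with these costs. By Myerson (1981), $C^*$ is the expected minimum ironed virtual cost. It is attained by a deterministic monotone rule that pays the winner his threshold cost.

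**Theorem 3.** *In this setting, a feasible mechanism with price $P$ can sell with probability one if and only if $(1-\theta)C^*\le\theta$.*

The condition only requires enough high grade on average. The proof, in Appendix B, shows that the compensation can then be delivered with one item at every type profile.

## 7 Discussions

### 7.1 When a Single Price Loses Nothing

The example in the introduction is the boundary case of the following criterion.

**Proposition 1.** *Let types be i.i.d. and bounded, with $\phi$ strictly increasing. Put $t^*=\inf\{t:\phi(t)>0\}$ and $\bar\beta=\mathbf E\max\{t^*,t_2,\dots,t_n\}$. Some feasible single-price mechanism earns $\mathrm{OPT}$ if and only if $\Pr[\alpha>0]\le t^*/\bar\beta$.*

For types uniform on $[0,1]$, we have $t^*=1/2$ and $\bar\beta<1$. If the item is worthless at least half the time, a single price is therefore fully optimal for every number of buyers. This also shows that Theorem 2 needs some restriction on qualities near zero.

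### 7.2 Comparison with the Optimal Auction

With i.i.d. regular buyers, the mechanism of Fan and Shen asks only the buyer with the highest type. A single price can force the seller to abandon this rule.

**Proposition 2.** *In part 2 of Theorem 1, suppose a cutoff $a>0$ is balanced. Then every optimal mechanism with price $P$ sells the high grade, with positive probability, to a buyer whose type is not the highest.*

This misallocation also explains the form of Theorem 2. In a large market, only a small amount of quality has to be moved, and it is moved between buyers with nearly equal types. The loss is therefore of second order. It has the form of a risk premium (Pratt, 1964): a single price costs what a seller with relative risk aversion $2K$ would pay to insure the revenue of a second-price auction.

## 8 Conclusion

For many i.i.d. MHR buyers, information discrimination replaces price discrimination up to a loss of second order in the spread of the second-highest type. For two grades, under Assumption 1, the exact optimum buys acceptance of the low grade with the high grade. The exact optimum remains open for more grades, for prices below $L\bar t$, and for non-identical buyers when a sale cannot be guaranteed.

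## Appendix

## A Omitted Proofs in Section 5

### A.1 Proof of Lemma 3

Let $\nu=-H\,dx-L\,dy$, a non-negative measure. The hypothesis says that $-P(dx+dy)=t\,\nu$. A buyer with quantile $u$ who reports $u'$ therefore obtains
$$\int_{[u',1]}\big(t(u)-t(w)\big)\,\nu(dw).$$
The integrand is non-negative exactly when $w\ge u$. So the report $u'=u$ is optimal and gives a non-negative payoff, which is zero when $u=1$. ∎

### A.2 Proof of Lemma 4

Let $u'$ be the smallest of the other $n-1$ quantiles. Its density is $|Q'|$, so
$$m_a(u)=\mathbf E\big[\rho(\min\{u',a\})\mathbf 1\{u'>u\}\big].$$
Integrating over $u\le a$ and summing over buyers gives the identity.

The ratio $m_a(u)/Q(u)=\mathbf E[\rho(\min\{u',a\})\mid u'>u]$ is non-decreasing, and so is $c/Q$. Hence $x/Q$ is non-decreasing, and $x-\theta Q$ can change sign only from negative to positive. Together with (2), this gives both inequalities. ∎

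### A.3 Proof of Lemma 5

Let $\psi$ be $\rho$ or $\sigma$. Let $\ell(t)$ be its denominator, which is affine and positive on the relevant range. Put $\zeta=f^{-1/2}$, so that $t'(u)=-\zeta^2$, and let $g(u)=\ell(t(u))/\zeta(t(u))$. Then
$$\psi'(u)=\pm\frac{P(H-L)}{g(u)^2},$$
with the plus sign for $\rho$ and the minus sign for $\sigma$.

Writing subscripts for derivatives in $t$, we have $g'=\ell\zeta_t-\ell_t\zeta$ and $g''=-\zeta^2\ell\zeta_{tt}\le0$. Thus $g$ is concave. Now
$$\big((u-D)\psi(u)\big)''=\pm\frac{2P(H-L)}{g(u)^3}\,\big[g(u)+(D-u)g'(u)\big].$$
By concavity the bracket is at least $g(D)>0$. This proves the claim for $\sigma$, and taking $D=0$ proves it for $\rho$. ∎

### A.4 Proof of Lemma 6

*Certain sale.* Under the hypothesis of part 1, $\bar u=1$ and $(1-\theta)\int_0^1m_1\le\theta\int_0^1Q$. Choose $c\ge0$ so that $x=c+(1-\theta)m_1$ satisfies (2) with $a=1$, and let $y=(1-\theta)Q$.

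Lemmas 2 and 4 implement this rule, and it sells both grades with probability one. The pair $(x-c,y)$ satisfies Lemma 3. Adding $c$ does not affect the choice of report, and it harms no type because $P\le H\underline t$.

*Two facts about three-tier rules.* With $u'$ as in A.2,
$$\hat y(u)/Q(u)=\theta\,\mathbf E[\sigma(\min\{u',b\})\mid u'>u].$$
This ratio is non-increasing. It is also at most $\theta\sigma(a)$, so $c\ge0$. Write
$$J(a)=(1-\theta)Q(a)-\hat y(a)$$
for the drop in $y$ at $a$. The drop in $x$ there is $x(a)-\theta Q(a)=\rho(a)J(a)$.

*Existence.* By Lemma 5, the maximizer $b$ is unique, and hence continuous in $a$. If $J(0)\ge0$, the cutoff $0$ is balanced. Otherwise consider
$$\Delta(a)=\frac1a\int_0^a(x-\theta Q).$$
It is continuous on $(0,\bar u)$ and tends to $\rho(0)J(0)<0$ as $a\to0$. If it has no zero, it is negative throughout. Then $c\ge0$ and Lemma 4 give
$$(1-\theta)\,\mathbf E\big[\rho(\min\{u_{(2)},a\})\mathbf 1\{u_{(1)}\le a\}\big]<\theta\qquad\text{for all }a<\bar u.$$
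The left side is at least $(1-\theta)\rho(a)\,naQ(a)$. If $\bar u<1$, this tends to infinity as $a\to\bar u$. Hence $\bar u=1$, that is, $P\le H\underline t$. Monotone convergence now yields the hypothesis of part 1.

*Feasibility.* Let $a$ be balanced. Then $J(a)\ge0$, by definition if $a=0$ and by Lemma 4 otherwise. So $x$ and $y$ are non-negative and non-increasing. All their decrements, including the drops at $a$ and $b$, are proportional to $(1,\sigma(u))$. Lemma 3 gives (1) and $U_i(1)=0$.

The function $x/\theta$ satisfies the inequalities of Lemma 2. For $u\le a$ this is Lemma 4, and for $u>a$ it follows from (2) and $x\le\theta Q$ on $(a,1]$. Since $\hat y/Q$ is non-increasing and $J(a)\ge0$, we also have $y\le(1-\theta)Q$ everywhere. Applying Lemma 2 to each grade gives the mechanism. ∎

## B Omitted Proofs in Section 6

### B.1 Proof of Lemma 7

Let $\Phi(z)=t(e^{-z})$. It is increasing with $\Phi(0)\ge0$, and MHR makes it concave. Hence $\Phi(z)/z$ is non-increasing and $\Phi'(z)\le\Phi(z)/z$.

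We have $T=\Phi(Y)$, where $Y=-\ln u_{(2)}$ is distributed as $\sum_{j=2}^nE_j/j$ for independent standard exponentials $E_j$. Therefore $\mathbf EY=\ln n+O(1)$, $\operatorname{Var}Y\to\pi^2/6-1$, and $\mathbf E|Y-\ln n|^3=O(1)$. By the Poisson limit for binomials, $\Pr[Y\ge\ln n]$ and $\Pr[Y\le\ln n-1]$ have positive limits.

*Part 1.* This is a classical comparison (Barlow and Proschan, 1975), and we include the argument. Let $\tilde Y=Y/\mathbf EY$. As a function of $Y$, the difference $T-\tilde Y$ has mean zero and changes sign only from positive to negative. The sum $T+\tilde Y$ is increasing. If $\kappa$ is its value at a crossing point, then
$$\mathbf ET^2-\mathbf E\tilde Y^2=\mathbf E\big[(T-\tilde Y)(T+\tilde Y-\kappa)\big]\le0.$$
So $v\le\operatorname{Var}Y/(\mathbf EY)^2$. For exponential types, $T=\tilde Y$.

*Part 2.* Let $\tau=\Phi(\ln n)$. Since $|\Phi(z)-\tau|\le\tau|z-\ln n|/\ln n$ and $\mathbf E\Phi(Y)=1$, we have $\tau\to1$. Next, $s=\Phi((1-\delta)\ln n)$ lies in $[(1-\delta)\tau,\tau]$, so $s\to1$. Also
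$$a|t'(a)|=\Phi'((1-\delta)\ln n)\le\frac{s}{(1-\delta)\ln n}\to0.$$
Because $na=e^{\sqrt{\ln n}}$, we have $\Pr[T<s]\le n(1-a)^{n-1}=\mathrm{negl}$.

For large $n$, $\phi(s)>0$, so the optimal auction is a second-price auction with reserve below $s$. Its expected revenue is at least $\mathbf ET=1$. Its payment exceeds $T$ only when $T<s$, and then by at most $s$. Thus $\mathrm{OPT}=1+\mathrm{negl}$.

*Part 3.* Let $\gamma=\Phi'(\ln n)$. The events $T\ge\tau$ and $T\le\tau-\gamma$ contain the events $Y\ge\ln n$ and $Y\le\ln n-1$, respectively. Their probabilities are therefore bounded below. It follows that $\gamma=O(\sqrt v)$ and $(\tau-1)_+=O(\sqrt v)$. By concavity,
$$(T-1)_+\le(\tau-1)_++\gamma|Y-\ln n|,$$
so $\mathbf E(T-1)_+^3=O(v^{3/2})=o(v)$. On the other side,
$$\mathbf E(1-T)_+^3\le|1-s|\,v+\Pr[T<s]=o(v)+\mathrm{negl}.\qquad∎$$

### B.2 Proof of Lemma 8

The variables $\hat T$ and $T$ differ only on an event of negligible probability, on which both are bounded. Hence
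$$P\,\mathbf EZ=1-P+\mathrm{negl},\qquad P^2\,\mathbf EZ^2=d+\mathrm{negl},$$
$$\mathbf E|Z|^3=O\big(\mathbf E|T-1|^3+|1-P|^3\big)+\mathrm{negl}=o(d)+\mathrm{negl}.$$
Since $Z\ge s/P-1$, we have $1+kZ\ge1/2$ for large $n$. Now take expectations in
$$\frac Z{1+kZ}=Z-kZ^2+\frac{k^2Z^3}{1+kZ}.\qquad∎$$

### B.3 Proof of Theorem 3

Buyer $i$'s payoff is $(Ht_i-P)(x_i-c_iy_i)$, and the first factor is positive.

Suppose a feasible mechanism always sells. Read $y_i/(1-\theta)$ as a probability of supplying and $x_i/(1-\theta)$ as a payment. This is a truthful, individually rational procurement auction that always buys. Its expected payment is $\theta/(1-\theta)$, so $(1-\theta)C^*\le\theta$.

For the converse, take an optimal procurement auction with threshold payments. Its interim payments $M_i(c_i)$ are non-negative and non-increasing, and their expectations sum to $C^*>0$. We use the asymmetric form of Border's theorem (Mierendorff, 2011; Che et al., 2013). For independent costs, non-negative non-increasing functions $z_i$ are the interim probabilities of a one-item allocation rule if, for all cutoffs $\tau_1,\dots,\tau_n$,
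$$\sum_i\mathbf E\big[z_i(c_i)\mathbf 1\{c_i\le\tau_i\}\big]\le1-\Pr[A],\qquad A=\{c_i>\tau_i\text{ for all }i\}.\tag{4}$$

We check (4) for $z_i=M_i/C^*$. It is immediate if $\Pr[A]=0$. Otherwise, let $h_i$ be the increasing map that carries the law of $c_i$ to its law conditional on $c_i>\tau_i$. Then $h_i(c)\ge c$.

Applying the optimal allocation rule to $(h_i(c_i))_i$ defines another monotone rule that always buys. Its threshold payment is at most the original payment at the profile $(h_i(c_i))_i$. Its expected payment is at least $C^*$, by optimality. So the original auction pays at least $C^*$ in expectation conditional on $A$.

On $A$, every payment goes to a supplier with $c_i>\tau_i$. The expected payment to suppliers with $c_i\le\tau_i$ is therefore at most $C^*(1-\Pr[A])$. This proves (4).

Now offer the low grade to the winner of the procurement auction. With probability $(1-\theta)C^*/\theta$, offer the high grade by the rule that implements $(z_i)$. Otherwise offer it to buyer 1. Then $x_i$ equals $(1-\theta)M_i$ plus a non-negative constant, and $y_i$ is $1-\theta$ times the probability of supplying. The mechanism inherits truthfulness and individual rationality. It always sells because $\sum_i\mathbf Ez_i=1$. ∎

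## C Omitted Proofs in Section 7

### C.1 Proof of Proposition 1

Put $\theta=\Pr[\alpha>0]$. For $t>t^*$, let
$$\beta(t)=\mathbf E\big[\max\{t^*,t_2,\dots,t_n\}\ \big|\ t_2,\dots,t_n\le t\big].$$
This function increases from $t^*$ to $\bar\beta>t^*$.

Suppose a feasible mechanism earns $\mathrm{OPT}$. Lemma 1 with $W(u)=u$ shows that $U_i(1)=0$. It also shows that, almost surely, an item with $\alpha>0$ goes to the highest type if that type exceeds $t^*$, and is otherwise unsold. For almost all types above $t^*$, the envelope formula then gives
$$PX_i(u)=\mu\,Q(u)\,\beta(t(u)).$$
Since $X_i\ge\theta Q$ there, letting $t\downarrow t^*$ gives $P\theta\le\mu t^*$. Since $X_i\le1$, letting $t\uparrow\bar t$ gives $\mu\bar\beta\le P$. Hence $\theta\le t^*/\bar\beta$.

Conversely, suppose $\theta\le t^*/\bar\beta$, and set $P=\mu\bar\beta$. If the highest type $t$ exceeds $t^*$, ask that buyer with certainty when $\alpha>0$. When $\alpha=0$, ask him with probability
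$$\frac{\beta(t)/\bar\beta-\theta}{1-\theta}\in[0,1].$$
Then $R_i=\mu Q$ and $PX_i=\mu Q\beta$ above $t^*$, and both vanish below it. These are the interim allocation and payment of the optimal auction, so the mechanism is feasible and earns $\mathrm{OPT}$. ∎

### C.2 Proof of Proposition 2

An optimal mechanism attains (3). On $(0,a)$, the score of $L$ is positive and strictly decreasing, and the score of $H$ is positive. So when $u_{(1)}<a$, almost surely the low grade goes to the highest type and the high grade is sold.

Suppose the high grade also went to the highest type. Then $(x_i,y_i)=(\theta Q,(1-\theta)Q)$ almost everywhere on $(0,a)$. A report $u'$ in this set would give type $t$ the payoff $(\mu t-P)Q(u')$. This is strictly monotone in $u'$ unless $\mu t=P$, which contradicts truthfulness. ∎
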